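# Poisson Pólya Urn Convergence: a short dimension-free proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson Pólya urn is a sparse substitute for the Dirichlet distribution, used in Gibbs samplers for topic models. Terenin, Magnusson, Jonsson and Draper proved that the Lévy–Prokhorov distance between the two distributions vanishes as their concentration parameter $\varpi$ grows. Their argument uses a Poisson process, generating functions, two central limit theorems and the delta method. We obtain the theorem from one algebraic identity and Markov's inequality. The proof treats both distributions at once, and bounds the distance by $(16/\varpi)^{1/3}$ for every mean vector in every dimension. The same identity also shows that the two distributions have the same Gaussian fluctuations.

## 1 Introduction

Latent Dirichlet Allocation (LDA) [1] describes a corpus through $K$ topics, each a probability vector over a vocabulary of $V$ words. A partially collapsed Gibbs sampler [2] redraws these vectors from Dirichlet distributions at every iteration, by normalizing independent Gamma variables. Terenin et al. [3] normalize Poisson variables instead, which makes the topics sparse. They call the resulting distribution the *Poisson Pólya urn*.

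Their main result [3, Theorem 3.3] says that this substitution is asymptotically exact. A complete proof has to deal with two points.

1. The mean vector may change with the concentration parameter, and may approach the boundary of the simplex.
2. The Poisson variables can all vanish, and conditioning on a positive sum destroys their independence.

Our contribution is a proof of a few lines, given in Section 3.3, which handles both. It uses no limit theorem and no lemma from [3]. The only quantities it needs are the mean and variance of a Poisson or Gamma variable.

## 2 Previous Work

The only published proof that we know is the original one. Later work on the hierarchical Dirichlet process [4] quotes the theorem from [3].

*Gaussian Approximation.* The proof in [3] first uses a Poisson process to write the urn as the empirical distribution of a sample of random size. Three lemmas follow. One compares the urn with a multinomial by adapting a generating function argument of Oza [5]. Another applies the central limit theorem to the multinomial. A third applies the central limit theorem and the delta method to the Dirichlet. The two Gaussians are then matched by their moments. Our proof of the theorem needs none of these steps.

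*Weighted Bootstraps.* Gamma weights underlie Rubin's Bayesian bootstrap [6], and Poisson weights underlie online bagging [5]. It is well known that normalized independent weights with matching means and variances behave alike in large samples; see Præstgaard and Wellner [7]. Section 3.4 is an elementary instance of this principle.

*Elementary Inequalities.* Proving concentration by second moments is standard. Done directly, it would require the variance of the Dirichlet, the conditional multinomial law of the Poisson counts, and an inverse moment of their total. We avoid all three through the rearrangement behind the Massera–Schäffer inequality for normalized vectors [8]. The passage from closeness in probability to Lévy–Prokhorov distance is also classical [9, Section 11.3]. We claim no novelty for these tools, only for their use here.

## 3 The Proof

### 3.1 Notation

Throughout, $\varpi>0$ is real, $\boldsymbol F\in\mathbb R^V$ is a probability vector, and $\|\cdot\|$ is the Euclidean norm. The Gamma distribution with shape $a$ and unit scale is written $\mathrm G(a,1)$. Both $\mathrm G(a,1)$ and $\mathrm{Pois}(a)$ have mean $a$ and variance $a$. For $a=0$, both are the point mass at zero.

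The Lévy–Prokhorov distance $d_{\mathrm{LP}}(\boldsymbol x,\boldsymbol x^*)$ is the infimum of those $\varepsilon>0$ for which
$$
\mathbb P(\boldsymbol x\in A)\le \mathbb P(\boldsymbol x^*\in A^\varepsilon)+\varepsilon
$$
holds for every Borel set $A$, and likewise with $\boldsymbol x$ and $\boldsymbol x^*$ exchanged. Here $A^\varepsilon$ is the open $\varepsilon$-neighborhood of $A$. If $\boldsymbol x\in A$ and $\|\boldsymbol x-\boldsymbol x^*\|<\varepsilon$, then $\boldsymbol x^*\in A^\varepsilon$. Hence, for vectors on a common probability space,
$$
\mathbb P(\|\boldsymbol x-\boldsymbol x^*\|\ge\varepsilon)\le\varepsilon
\quad\Longrightarrow\quad
d_{\mathrm{LP}}(\boldsymbol x,\boldsymbol x^*)\le\varepsilon .
\tag{1}
$$

### 3.2 Intuition

Each distribution arises by dividing a vector of independent weights by its total. Moments of this ratio are awkward in the Poisson case, because the total can be small or zero. We therefore multiply through by the total and never estimate its reciprocal. The normalized vector then appears on both sides of an identity. This does no harm, since a probability vector has norm at most one.

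### 3.3 Convergence

**Definition 3.1 (Dirichlet Distribution and Poisson Pólya Urn).** Let $\boldsymbol y=(y_1,\dots,y_V)$ have independent coordinates, and let $s=\sum_j y_j$.

- If $y_j\sim\mathrm G(\varpi F_j,1)$, the law of $\boldsymbol y/s$ is $\mathrm{Dir}(\varpi,\boldsymbol F)$.
- If $y_j\sim\mathrm{Pois}(\varpi F_j)$, the law of $\boldsymbol y/s$ given $s>0$ is $\mathrm{PPU}(\varpi,\boldsymbol F)$.

**Theorem 3.2 (Uniform Convergence).** *Let $\boldsymbol x\sim\mathrm{PPU}(\varpi,\boldsymbol F)$ and $\boldsymbol x^*\sim\mathrm{Dir}(\varpi,\boldsymbol F)$. Then*
$$
d_{\mathrm{LP}}(\boldsymbol x,\boldsymbol x^*)\le(16/\varpi)^{1/3}.
$$
*In particular, the distance tends to zero as $\varpi\to\infty$, however $\boldsymbol F$ and $V$ vary with $\varpi$.*

*Proof.* Take either kind of weights $\boldsymbol y$, without conditioning. Put $\boldsymbol u=\boldsymbol y/s$ if $s>0$. If $s=0$, let $\boldsymbol u$ be an independent draw from the law of $\boldsymbol y/s$ given $s>0$. Then $\boldsymbol u$ has the law of $\boldsymbol x$ in the Poisson case and that of $\boldsymbol x^*$ in the Gamma case. Moreover $\boldsymbol y=s\boldsymbol u$ always holds, so
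$$
\varpi(\boldsymbol u-\boldsymbol F)=(\boldsymbol y-\varpi\boldsymbol F)-(s-\varpi)\,\boldsymbol u .
\tag{2}
$$
Both $\mathbb E\|\boldsymbol y-\varpi\boldsymbol F\|^2$ and $\mathbb E(s-\varpi)^2$ equal $\sum_j\operatorname{Var}(y_j)=\varpi$. Since $\|\boldsymbol u\|\le1$, the triangle inequality in $L^2$ gives
$$
\mathbb E\|\boldsymbol u-\boldsymbol F\|^2\le 4/\varpi .
\tag{3}
$$
This holds for both $\boldsymbol x$ and $\boldsymbol x^*$, so $\mathbb E\|\boldsymbol x-\boldsymbol x^*\|^2\le16/\varpi$ under any coupling. With $\varepsilon^3=16/\varpi$, Markov's inequality gives $\mathbb P(\|\boldsymbol x-\boldsymbol x^*\|\ge\varepsilon)\le\varepsilon$, and (1) applies. ∎

This completes the proof of [3, Theorem 3.3].

In LDA, topic $k$ has concentration $\varpi_k$ equal to its token count plus the total prior mass. Let $\boldsymbol\Phi$ and $\boldsymbol\Phi^*$ be the $K\times V$ topic matrices that the two samplers draw from the same counts. Summing the second moment bound over rows gives, in the Euclidean norm on $\mathbb R^{KV}$,
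$$
d_{\mathrm{LP}}(\boldsymbol\Phi,\boldsymbol\Phi^*)\le\Big(16\sum_{k=1}^K\varpi_k^{-1}\Big)^{1/3}.
$$

### 3.4 Fluctuations

Theorem 3.2 holds because both distributions concentrate at $\boldsymbol F$. The argument in [3] also identifies a common Gaussian approximation, and that paper interprets its conclusion in terms of distribution functions. We now recover both statements from (2), so that nothing is lost by taking the shorter route.

**Theorem 3.3 (Common Gaussian Limit).** *Fix $V$, and let $\varpi\to\infty$ with $\boldsymbol F\to\boldsymbol p$. Let $Z_j\sim\mathrm N(0,p_j)$ be independent. Then $\sqrt\varpi(\boldsymbol x-\boldsymbol F)$ and $\sqrt\varpi(\boldsymbol x^*-\boldsymbol F)$ both converge in distribution to*
$$
\boldsymbol W=\boldsymbol Z-\Big(\sum_j Z_j\Big)\boldsymbol p .
$$
*Consequently, $\sup_{\boldsymbol F}d_{\mathrm{LP}}(\sqrt\varpi\,\boldsymbol x,\sqrt\varpi\,\boldsymbol x^*)\to0$.*

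*Proof.* The coordinates of $\boldsymbol\xi=(\boldsymbol y-\varpi\boldsymbol F)/\sqrt\varpi$ are independent. Their characteristic functions are $\exp\{\varpi F_j\,\psi(t/\sqrt\varpi)\}$, where $\psi(r)=e^{ir}-1-ir$ for Poisson weights and $\psi(r)=-\log(1-ir)-ir$ for Gamma weights. In both cases $\psi(r)=-r^2/2+O(|r|^3)$, so $\boldsymbol\xi\to\boldsymbol Z$ in distribution. Identity (2) reads
$$
\sqrt\varpi(\boldsymbol u-\boldsymbol F)=\boldsymbol\xi-\Big(\sum_j\xi_j\Big)\boldsymbol u .
$$
By (3), $\boldsymbol u\to\boldsymbol p$ in probability, and Slutsky's lemma gives the limit.

The last claim follows because every sequence of mean vectors has a convergent subsequence, while $d_{\mathrm{LP}}$ metrizes convergence in distribution and is unchanged by a common translation. ∎

**Corollary 3.4 (Distribution Functions).** *For fixed $\boldsymbol F$ and every $\boldsymbol t\in\mathbb R^V$, the probabilities $\mathbb P(\boldsymbol x\le\boldsymbol t)$ and $\mathbb P(\boldsymbol x^*\le\boldsymbol t)$ converge to the same limit.*

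*Proof.* If $t_j<F_j$ for some $j$, both tend to zero by (3). Otherwise, let $J=\{j:0<t_j=F_j<1\}$. For $j\notin J$, the constraint $u_j\le t_j$ holds with probability tending to one. For $j\in J$, it reads $\sqrt\varpi(u_j-F_j)\le0$, and $W_j$ is Gaussian with variance $F_j(1-F_j)>0$, so it has no atom at zero. By Theorem 3.3, both probabilities tend to $\mathbb P(W_j\le0\text{ for all }j\in J)$. ∎

The corollary is false for varying $\boldsymbol F$, as Appendix A shows.

## 4 Discussion

The convergence theorem for the Poisson Pólya urn reduces to a variance calculation for independent weights. The shorter proof also gives more than the original statement.

1. The bound is explicit and holds for every $\varpi$.
2. It is uniform in the mean vector and the vocabulary size.
3. It applies to any independent nonnegative weights with means $\varpi F_j$ and variances at most $\varpi F_j$.

The exponent $1/3$ comes from Markov's inequality and has not been optimized. Terenin et al. suggest, without proof, a square-root rate. Appendix B establishes that rate for fixed $V$ using a known normal approximation bound. Nothing in Section 3 depends on either appendix.

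There are two limitations. First, uniformity in $V$ depends on the Euclidean norm: by the appendices, the worst-case $\ell^1$ error vanishes exactly when $V=o(\varpi)$. Second, like the theorem in [3], our results compare single draws. They do not bound the distance between the stationary distributions of the two samplers.

## Appendix A: Rare Words

Let $\varpi\ge5$ and $2\le V\le\varpi$, and take $F_j=1/\varpi$ for all $j<V$. For each such $j$,
$$
\mathbb P(x_j=0)=\frac{e^{-1}-e^{-\varpi}}{1-e^{-\varpi}}>0.35 .
$$
On the other hand, $x_j^*\sim\mathrm{Beta}(1,\varpi-1)$ has a density bounded by $\varpi$. The two distribution functions therefore differ by more than $0.35$ at $(0,1,\dots,1)$. So when $\boldsymbol F$ varies, the theorem of [3] must be read in the Lévy–Prokhorov metric, as it is stated, and not as pointwise convergence of distribution functions.

The density bound also gives $\mathbb P(x_j^*\le1/(4\varpi))\le1/4$. Under any coupling, then, $|x_j-x_j^*|>1/(4\varpi)$ with probability at least $1/10$. Summing over $j<V$ yields
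$$
\mathbb E\|\boldsymbol x-\boldsymbol x^*\|_1\ge\frac{V-1}{40\,\varpi}.
\tag{4}
$$

## Appendix B: The Optimal Coupling Rate

Here we match (4) up to a constant. We use the zero bias bound of Goldstein [10, Theorem 1.1], in the following rescaled form. Suppose that $Y$ has mean and variance $a>0$, and that a random variable $\eta$ satisfies
$$
\mathbb E[(Y-a)f(Y)]=a\,\mathbb E f'(Y+\eta)
\tag{5}
$$
whenever $f'$ is continuous with compact support. Then the $L^1(\mathbb R)$ distance between the distribution functions of $Y$ and $\mathrm N(a,a)$ is at most $2\,\mathbb E|\eta|$.

**Theorem B.1 (Coupling Rate).** *The vectors in Theorem 3.2 can be coupled so that*
$$
\mathbb E\|\boldsymbol x-\boldsymbol x^*\|_1\le\frac{12V+8}{\varpi}.
$$
*Hence $d_{\mathrm{LP}}(\boldsymbol x,\boldsymbol x^*)\le\sqrt{(12V+8)/\varpi}$.*

*Proof.* For $Y\sim\mathrm{Pois}(a)$, the left side of (5) equals $a\,\mathbb E[f(Y+1)-f(Y)]$, so we may take $\eta$ independent and uniform on $[0,1]$. For $Y\sim\mathrm G(a,1)$, integration by parts turns it into $\mathbb E[Yf'(Y)]=a\,\mathbb Ef'(Y')$ with $Y'\sim\mathrm G(a+1,1)$, so we may take $\eta$ independent and exponential with mean one. The Poisson and Gamma distribution functions are thus within $1+2=3$ of each other in $L^1(\mathbb R)$.

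Couple the Poisson weight $y_j$ and the Gamma weight $y_j^*$ by their quantiles, independently over $j$. Then $\mathbb E|y_j-y_j^*|$ equals the $L^1(\mathbb R)$ distance between their distribution functions, so $\mathbb E\|\boldsymbol y-\boldsymbol y^*\|_1\le3V$. Form $\boldsymbol x$ and $\boldsymbol x^*$ as in the proof of Theorem 3.2, with totals $s$ and $s^*$. As in (2),
$$
s^*(\boldsymbol x-\boldsymbol x^*)=(\boldsymbol y-\boldsymbol y^*)-(s-s^*)\,\boldsymbol x ,
$$
which gives $s^*\|\boldsymbol x-\boldsymbol x^*\|_1\le2\|\boldsymbol y-\boldsymbol y^*\|_1$.

The event $s^*\ge\varpi/2$ therefore contributes at most $12V/\varpi$ to the expectation. Its complement has probability at most $4/\varpi$ by Chebyshev's inequality, and contributes at most $8/\varpi$ because $\|\boldsymbol x-\boldsymbol x^*\|_1\le2$. The bound on $d_{\mathrm{LP}}$ follows from $\|\cdot\|\le\|\cdot\|_1$, Markov's inequality and (1). ∎
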